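\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bbK}{\mathbb{K}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\T}{T}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

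\begin{document}

\title{Three sharp decay conditions replace bandlimitedness in Gabor phase retrieval from two frequency bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterise the rates of spectral decay at which Gabor transform magnitudes, known at all times in two frequency bins at distance $\tau$, determine a signal up to global phase among all signals with that decay. The critical rate is $\exp(-\rme^{2\pi\tau\abs{\xi}})$. It drops to $\exp(-\rme^{o(\abs{\xi})})$ if the Fourier transforms are known to vanish on some common set of positive measure, and to $\exp(-\rme^{\abs{\xi}^{1/3}})$ if they vanish on a common bounded interval. In particular, for every rectangular lattice, there are unbounded spectra of arbitrarily small measure for which sampled Gabor phase retrieval fails.
\end{abstract}

\section{Introduction}

The \emph{Gabor transform} of a signal $f \in L^2(\bbR)$ is
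\[
\calG f(x,\omega) := \sqrt[4]{2}\int_\bbR f(t)\rme^{-\pi(t-x)^2}\rme^{-2\pi\rmi t\omega}\dd t, \qquad (x,\omega)\in\bbR^2 .
\]
We ask what has to be known about the Fourier transform $\hat f$ for the values of $\abs{\calG f}$ in two frequency bins, that is on $\bbR\times\{\omega_0,\omega_1\}$, to determine $f$ up to a constant phase factor.

Grohs and Liehr \cite{GL} proved uniqueness from lattice samples for bandlimited signals with $\hat f\in L^4$. Wellershoff \cite{W} then showed that the samples on $\frac1{4B}\bbZ\times\{\omega_0,\omega_1\}$ suffice for all square-integrable signals of bandwidth $B$. Two parallel lines had earlier been used by Mallat and Waldspurger \cite{MW} for the Cauchy wavelet transform of signals with one-sided spectrum. More recently, uniqueness was obtained for signals whose Bargmann transform has small exponential type \cite{Wdense}.

Some restriction on the signals is unavoidable. Alaifari and Wellershoff \cite{AW} found sums of Gaussians whose Gabor magnitudes agree on a whole family of equidistant lines, and such counterexamples are dense in $L^2(\bbR)$ \cite{ABSW}. Pairs of entire functions of finite order with equal moduli on two lines are described through their zeroes in \cite{Wentire}. Liehr \cite{L} showed that a set of bins gives uniqueness in $L^2(\bbR)$ exactly when it lies in no arithmetic progression. These results do not say how close to bandlimited a counterexample can be.

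We answer this question for the bins at distance $\tau=\omega_1-\omega_0>0$. Consider the signals satisfying
\[
\norm{\hat f}_{L^2(\abs{\xi}>r)} = O(\rme^{-p(r)}),
\]
where $p\geq1$ is an arbitrary non-decreasing function, along with the three successively weaker conditions
\begin{gather}
\int_0^\infty p(r)\rme^{-2\pi\tau r}\dd r=\infty, \tag{C1}\label{C1}\\
\limsup_{r\to\infty}\frac{\log p(r)}{r}>0, \tag{C2}\label{C2}\\
\int_1^\infty \frac{(\log p(r))^3}{r^2}\dd r=\infty. \tag{C3}\label{C3}
\end{gather}
Theorem~\ref{thm:main} states that \eqref{C1} is necessary and sufficient for uniqueness among all these signals. Condition \eqref{C2} is necessary and sufficient for uniqueness among all pairs whose Fourier transforms vanish on some common set of positive measure. Condition \eqref{C3} is necessary and sufficient if they vanish on a given bounded interval, whatever its length. When \eqref{C2} fails, we even construct counterexamples whose Fourier transforms vanish outside an open set of arbitrarily small measure. The bandwidth in \cite{GL,W} can therefore not be replaced by the measure of the spectrum.

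\begin{remark}
The question comes from the last step of the proof in \cite{W}. There, an ambiguity forces an entire function to vanish on an arithmetic progression, and bandlimitedness excludes this. Our three conditions reflect how many progressions an ambiguity needs. In general, one is enough. A spectral zero set of positive measure requires infinitely many, which may be arbitrarily sparse. A spectral gap requires, roughly, more than $\log^2 t$ of them within distance $t$ of the origin. Accommodating these zeroes costs one more logarithm, which explains the cube in \eqref{C3}.
\end{remark}

\subsection*{Notation}

We write $\phi(t)=\sqrt[4]{2}\rme^{-\pi t^2}$, $\T_xf=f(\cdot-x)$ and $\hat f(\xi)=\calF f(\xi)=\int f(t)\rme^{-2\pi\rmi t\xi}\dd t$. The relation $f\sim g$ means that $f=cg$ with $\abs c=1$. The Lebesgue measure of $S$ is $\abs S$, and $\bbK:=\{2,4,8,\dots\}$. The letters $c,C$ denote positive constants which may change from line to line.

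\subsection*{Definitions and basic notions}

A \emph{weight} is a non-decreasing function $p:[0,\infty)\to[1,\infty)$. For measurable $S\subset\bbR$, let
\[
\calE_p(S):=\Big\{f\in L^2(\bbR)\,;\ \hat f=0\text{ a.e.\ outside }S,\ \sup_{r\geq0}\rme^{p(r)}\norm{\hat f}_{L^2(\abs\xi>r)}<\infty\Big\}.
\]
We say that two bins \emph{give uniqueness} in $\calE_p(S)$ if any $f,g\in\calE_p(S)$ with $\abs{\calG f}=\abs{\calG g}$ on $\bbR\times\{\omega_0,\omega_1\}$ satisfy $f\sim g$. With a weight we associate
\[
P(\xi):=p(\abs\xi)+\pi\xi^2,\qquad r_k:=\inf\{r\geq1\,;\ \log P(r)\geq k/2\},\quad k\in\bbK .
\]
None of \eqref{C1}--\eqref{C3} changes when $p$ is replaced by $P$ or when its argument is shifted. We have $r_2=1$, $r_k\to\infty$, $\log P(r)\geq k/2$ for $r>r_k$, and $\log P(r)<k$ for $1\leq r<r_{2k}$. Together with $\sum_k k^3/r_k=\int_1^\infty\big(\sum_{r_k<r}k^3\big)r^{-2}\dd r$, this gives
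\begin{equation}\label{eq:rk}
\eqref{C2}\text{ fails}\iff \frac{r_k}{k}\to\infty,\qquad\quad
\eqref{C3}\text{ fails}\iff\sum_{k\in\bbK}\frac{k^3}{r_k}<\infty .
\end{equation}

To $f\in L^2(\bbR)$ we attach the entire function
\[
F(z):=\int_\bbR\hat f(\xi)\phi(\xi)\rme^{2\pi\rmi z\xi}\dd\xi ,
\]
and $G$ is attached to $g$ in the same way. Plancherel's theorem and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:F}
\abs{\calG f(x,\omega)}=\rme^{-\pi\omega^2}\abs{F(x-\rmi\omega)},\qquad \abs{F(x+\rmi y)}\leq\norm f_2\,\rme^{\pi y^2}.
\end{equation}

We use two classical facts about the upper half-plane \cite{Garnett}. A non-zero bounded holomorphic function $W$ satisfies
\begin{equation}\label{eq:log}
\int_\bbR\frac{\big|\log\abs{W(x)}\big|}{1+x^2}\dd x<\infty ,
\end{equation}
and so does a non-zero quotient of such functions, for instance an element of $H^2$. Conversely, every bounded non-negative function on $\bbR$ with this property is the boundary modulus of a bounded outer function. The map $\zeta\mapsto\rme^{2\pi\tau\zeta}$ transfers both facts to the strip $\Sigma:=\{0<\Im\zeta<1/(2\tau)\}$. On each boundary line of $\Sigma$, the measure in \eqref{eq:log} becomes comparable to $\rme^{-2\pi\tau\abs\xi}\dd\xi$.

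\section{Preliminaries}

In this section, the bins are $0$ and $\tau>0$, we put $\kappa:=\pi/\tau$, and $p$ is a fixed weight. The argument has three parts.

\begin{enumerate}
\item If $f$ and $g$ have the same measurements, then $G/F$ is periodic. Decay of $\hat f$ makes its poles sparse, and it is almost constant between them.
\item A quotient which is almost constant on long intervals limits the decay and the zero sets of $\hat f$ and $\hat g$.
\item In the opposite direction, we prescribe a periodic quotient and show that the linear space of pairs with this quotient is large enough to impose spectral constraints.
\end{enumerate}

We begin with item 1. In Lemmas~\ref{lem:count}--\ref{lem:gap}, we assume that $f,g\in L^2(\bbR)$ satisfy $f\not\sim g$ and $\abs{\calG f}=\abs{\calG g}$ on $\bbR\times\{0,\tau\}$. Then $F$ and $G$ are linearly independent, and $R:=G/F$ is unimodular on $\bbR$ and on $\bbR-\rmi\tau$. Reflection in these two lines gives
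\[
R(z)\overline{R(\bar z)}=1,\qquad R(z+2\rmi\tau)=R(z);
\]
this is the mechanism behind \cite[Lemma~2]{W} and \cite{MW}. Let $X$ be the set of real parts of the poles of $R$, which is also the set of real parts of its zeroes. It is locally finite. For each $x\in X$, the function $F$ vanishes on a progression $x+\rmi y+2\rmi\tau\bbZ$.

\begin{lemma}\label{lem:count}
If $f\in\calE_p(\bbR)$, then $n_k:=\#\big(X\cap[-\rme^{k/8},\rme^{k/8}]\big)\leq Cr_k/k$ for $k\in\bbK$.
\end{lemma}

\begin{proof}
We may assume that $k$ is large. Let $r:=2r_k$ and $Y:=\rme^{k/4}/2$, so that $\pi Y^2\leq P(r)$. For $\abs y\leq Y$, we have $\pi y^2-p(r)\leq\pi\min\{y^2,r^2\}\leq\pi r\abs y$. Splitting the integral which defines $F$ at $\abs\xi=r$ therefore gives
\[
\abs{F(x+\rmi y)}\leq C\rme^{2\pi r\abs y}+C\rme^{\pi y^2-p(r)}\leq C\rme^{2\pi r\abs y},\qquad\abs y\leq Y .
\]
Carleman's formula \cite[Section~3.7]{T} for the zeroes $z$ of $F$ in the upper half-plane reads
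\begin{multline*}
\sum_{1<\abs z<Y}\frac{\Im z}{\abs z^2}\Big(1-\frac{\abs z^2}{Y^2}\Big)=\frac1{\pi Y}\int_0^\pi\log\abs{F(Y\rme^{\rmi\theta})}\sin\theta\dd\theta\\
+\frac1{2\pi}\int_1^Y\Big(\frac1{x^2}-\frac1{Y^2}\Big)\log\abs{F(x)F(-x)}\dd x+O(1).
\end{multline*}
The right-hand side is at most $\pi r+C$. A zero with $\abs{\Re z}\leq\rme^{k/8}<\Im z<Y/2$ contributes at least $1/(4\Im z)$ to the left-hand side. Each of the $n_k$ progressions thus contributes at least $ck$.
\end{proof}

\begin{lemma}\label{lem:flat}
If $x\in\bbR$ and $2\leq d\leq\dist(x,X)$, then $\abs{R'(x)}\leq C(\abs x+d)^4\rme^{-\kappa d}$. If $X$ is finite, then $R'(x)=O(\rme^{-\kappa x})$ as $x\to+\infty$.
\end{lemma}

\begin{proof}
The function $u(s,y):=\log\abs{R(s+\rmi y)}$ is odd and $2\tau$-periodic in $y$. For $s\notin X$, expand it as $\sum_{n\geq1}u_n(s)\sin(n\kappa y)$. Harmonicity gives $u_n''=n^2\kappa^2u_n$ off $X$. Since $\abs R=1$ on $\bbR$,
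\begin{equation}\label{eq:Rprime}
\abs{R'(x)}=\abs{\partial_yu(x,0)}\leq\kappa\sum_{n\geq1}n\abs{u_n(x)},\qquad x\notin X.
\end{equation}
By \eqref{eq:F} and the sub-mean value inequality at a point where $FG\neq0$, the area integrals of $\big|\log\abs F\big|$ and $\big|\log\abs G\big|$ over $\{\abs z<t\}$ are $O(t^4)$. Hence $\int_{-t}^t\abs{u_n}\leq Ct^4$ for $t\geq1$, uniformly in $n$.

Now integrate the identity $2u_n(x)\cosh(n\kappa s)=u_n(x+s)+u_n(x-s)$ over $d-1<s<d$. We obtain $\abs{u_n(x)}\leq C(\abs x+d)^4\rme^{-n\kappa(d-1)}$, and \eqref{eq:Rprime} proves the first claim.

If $X\subset(-\infty,a)$, then the polynomial bound excludes the growing solution of $u_n''=n^2\kappa^2u_n$ on $[a,\infty)$. There, $u_n(x)=u_n(a)\rme^{-n\kappa(x-a)}$. The numbers $u_n(a)$ are bounded, so \eqref{eq:Rprime} proves the second claim.
\end{proof}

For item 2, we first treat the case of finitely many progressions.

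\begin{lemma}\label{lem:finite}
If $X$ is finite, then some linear combination $H$ of $F$ and $G$ satisfies $\int_\bbR\big|\log\abs{\hat H(\xi)}\big|\rme^{-2\pi\tau\abs\xi}\dd\xi<\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}, $R(x)=b+O(\rme^{-\kappa x})$ as $x\to+\infty$, for some constant $b$. The non-zero function $H:=G-bF=(R-b)F$ then satisfies $(1+\rme^{\kappa x})H\in L^2(\bbR)$. Splitting $H$ at the origin writes $\hat H$ as the sum of an $H^2$ function of $\{\Im\zeta>0\}$ and an $H^2$ function of $\{\Im\zeta<1/(2\tau)\}$. So $\hat H$ is the boundary function of a quotient of bounded holomorphic functions in $\Sigma$, and \eqref{eq:log} applies.
\end{proof}

Beurling's gap theorem says that a non-zero function with a spectral gap cannot vanish on a long system of intervals (see \cite{Benedicks,Koosis}). We need a variant for two functions, in which a different linear combination may be small on each interval. Put $d(x):=\dist(x,X\cup\{0\})$.

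\begin{lemma}\label{lem:gap}
If $\hat f$ and $\hat g$ vanish on a common interval of positive length, then $\int_\bbR d(x)(1+x^2)^{-1}\dd x<\infty$.
\end{lemma}

\begin{proof}
Multiplying $F$ and $G$ by the same exponential does not change $R$. We may thus assume that $\hat F,\hat G\in L^1\cap L^2$ vanish on $[-\ell,\ell]$, where $\ell>0$. For $H$ in the span of $F$ and $G$, let $H_\pm(z):=\int_{\pm\xi>0}\hat H(\xi)\rme^{2\pi\rmi z\xi}\dd\xi$, which is bounded for $\pm\Im z\geq0$. We claim that $H^x:=G-R(x)F$ satisfies
\begin{equation}\label{eq:small}
\abs{H^x_\pm(x\pm\rmi y)}\leq\varepsilon(x):=C(1+\abs x)^6\rme^{-cd(x)},\qquad x\in\bbR,\ y\in[1,2].
\end{equation}

The Fourier transforms of the $H^x$ are bounded in $L^1\cap L^2$, so we may assume that $d:=d(x)\geq\max\{4,3/\ell\}$. As $d\leq\abs x$, Lemma~\ref{lem:flat} gives $\abs{H^x(x+t)}\leq C\abs x^5\rme^{-\kappa d/2}$ for $\abs t\leq d/2$. With the entire function $K(t):=(1-\rme^{-\pi(t^2+y^2)/d})/(t-\rmi y)$, Cauchy's formula becomes
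\[
2\pi\rmi H^x_+(x+\rmi y)=\int_\bbR H^x(x+t)\frac{\rme^{-\pi(t^2+y^2)/d}}{t-\rmi y}\dd t+\sum_\pm\int_\bbR H^x_\pm(x+t)K(t)\dd t .
\]
Splitting the first integral at $\abs t=d/2$ bounds it by $C\abs x^6\rme^{-\kappa d/2}+C\rme^{-\pi d/4}$. In the other two, move the contour to $\Im t=\pm\ell d$. On this line, the $L^2$ norm of $H^x_\pm$ is at most $C\rme^{-2\pi\ell^2d}$ and that of $K$ is at most $C\rme^{\pi\ell^2d}$. This proves \eqref{eq:small} for the upper sign. The lower sign is symmetric.

Suppose that the integral in the lemma diverges. By \eqref{eq:log}, a bounded holomorphic function in the upper half-plane which is $O(\varepsilon)$ on $\bbR$ must then vanish. For $y,y'\in[1,2]$, this applies to
\[
F_+(z+\rmi y)G_+(z+\rmi y')-F_+(z+\rmi y')G_+(z+\rmi y),
\]
because its value at $z=x$ does not change when $G$ is replaced by $H^x$. Hence $F_+$ and $G_+$ are linearly dependent. In the same way, so are $F_-$ and $G_-$.

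The span of $F$ and $G$ therefore contains non-zero functions $U=U_+$ and $V=V_-$, which form a basis of it. Write $H^x=b_1(x)U+b_2(x)V$. The coefficient of $G$ in $H^x$ is one, so $\abs{b_1}+\abs{b_2}\geq c$. By \eqref{eq:small}, one of $\abs{U(x+\rmi)}$ and $\abs{V(x-\rmi)}$ is at most $C\varepsilon(x)$, for every $x$. It follows that $U(z+\rmi)\overline{V(\bar z-\rmi)}$ vanishes identically, which is a contradiction.
\end{proof}

We come to item 3. Let $\calH\supset\calA$ be the Banach spaces with the norms
\[
\norm U_\calH:=\norm{\rme^P\hat U}_{L^2(\bbR)},\qquad\norm U_\calA:=\sum_{n\in\bbZ}\norm{\rme^P\hat U}_{L^2(n,n+1)} .
\]
Their elements are entire, norm convergence implies locally uniform convergence, and $\sup_\bbR\abs U\leq\norm U_\calA$. Real translations form a strongly continuous group of isometries. For pairs, we add the $\calA$-norms, respectively the squared $\calH$-norms, of the components. The following way of producing counterexamples underlies \cite{AW,ABSW}.

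\begin{lemma}\label{lem:convert}
Let $\Theta_0,\Theta_1$ be linearly independent entire functions which are real on $\bbR+\rmi\tau\bbZ$. Let $(U,V)\in\calH^2\setminus\{0\}$ satisfy $V\Theta_0=U\Theta_1$, and let $\hat U,\hat V$ vanish outside $S$. Then there are $f,g\in\calE_p(S)$ with $f\not\sim g$ and $\abs{\calG f}=\abs{\calG g}$ on $\bbR\times\tau\bbZ$.
\end{lemma}

\begin{proof}
Put $\hat f:=(\hat U+\rmi\hat V)/\phi$ and $\hat g:=(\hat U-\rmi\hat V)/\phi$. Both remain in $L^2$ after multiplication by $\rme^{p(\abs\xi)}$, so $f,g\in\calE_p(S)$. They are linearly independent since $V/U=\Theta_1/\Theta_0$ is not constant. Finally, $\Theta_0F=U(\Theta_0+\rmi\Theta_1)$ and $\Theta_0G=U(\Theta_0-\rmi\Theta_1)$ have the same modulus on $\bbR+\rmi\tau\bbZ$, and \eqref{eq:F} applies.
\end{proof}

Our functions $\Theta_0,\Theta_1$ will be infinite sums of real exponentials. We therefore need an element of $\calA$ which tolerates multiplication by all of these. Assume for the rest of this section that \eqref{C2} fails, and fix $k_0\in\bbK$. By \eqref{eq:rk}, the series
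\[
Q(\zeta):=\sum_{k\in\bbK,\,k\geq k_0}\Big(\frac{\rme\zeta}{r_k}\Big)^k,\qquad\beta(s):=6\sum_{k\in\bbK,\,k\geq k_0}\Big(\frac{ks}{r_k}\Big)^k
\]
converge everywhere. Define $\psi$ by $\hat\psi:=\rme^{-4Q}$. It is even, and $\psi(0)>0$.

\begin{lemma}\label{lem:psi}
For all $s\in\bbR$, we have $\norm{\rme^{sz}\psi(z)}_\calA\leq C\rme^{\beta(s)}$.
\end{lemma}

\begin{proof}
If $r_k\leq\abs\xi<r_{2k}$, then $P(\xi)<\rme^k\leq(\rme\xi/r_k)^k$. Thus $Q\geq P-C$ on $\bbR$. For even $k$ and $\zeta=\xi+\rmi\eta$, we have
\[
\Re\zeta^k\geq\tfrac12\xi^k-\tfrac32(2k\eta)^k .
\]
Indeed, $\Re\zeta^k\geq\abs\zeta^k\cos1$ if $\abs\xi\geq k\abs\eta$, and $\abs\zeta\leq2k\abs\eta$ otherwise. Since $\rme<\pi$, it follows that $\abs{\hat\psi(\xi+\rmi s/(2\pi))}\leq C\rme^{-2P(\xi)+\beta(s)}$. A shift of contour shows that $\hat\psi(\cdot+\rmi s/(2\pi))$ is the Fourier transform of $\rme^{sz}\psi(z)$. It remains to note that $P(\xi)\geq\pi\xi^2$.
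\end{proof}

Let $\lambda\in\kappa\bbN$ with $\lambda\geq1$. We call a sequence $0=a_0<a_1<\cdots$ \emph{admissible} if its differences are non-decreasing and
\begin{equation}\label{eq:adm}
a_j\geq\beta(5\lambda j)+j,\qquad j\geq1 .
\end{equation}
It divides the line into the \emph{zones} $Z_0:=[-a_1,a_1]$ and $Z_{\pm j}:=\pm(a_j,a_{j+1}]$, $j\geq1$. Let $D(x)$ be the distance from $x$ to the nearest endpoint of a zone. Set
\[
E_j(z):=\rme^{\lambda(jz-a_1-\dots-a_{\abs j})},\qquad\Theta_0:=\sum_{j\in2\bbZ}E_j,\qquad\Theta_1:=\sum_{j\in2\bbZ+1}E_j .
\]
These sums are entire, real on $\bbR+\rmi\tau\bbZ$ and positive on $\bbR$. They are linearly independent, since the shift by $\rmi\pi/\lambda$ fixes $\Theta_0$ and changes the sign of $\Theta_1$. We shall work in the closed subspace
\[
\Gamma:=\{(U,V)\in\calA^2\,;\ V\Theta_0=U\Theta_1\}.
\]
On $Z_j$, the term $E_j$ is the largest. As a result, one component of an element of $\Gamma$ is almost unconstrained deep inside a zone. To make this precise, let $\bv_j:=(1,0)$ for even $j$ and $\bv_j:=(0,1)$ for odd $j$, and put
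\[
\Psi_x:=\frac{\T_x\psi}{E_j}\,(\Theta_0,\Theta_1),\qquad\Delta_x:=\Psi_x-(\T_x\psi)\bv_j,\qquad x\in Z_j .
\]

\begin{lemma}\label{lem:atoms}
The map $x\mapsto\Psi_x$ takes values in $\Gamma$ and is continuous on each zone. For $x,t\in\bbR$,
\[
\norm{\Delta_x}_\calA\leq C\rme^{-\lambda D(x)},\qquad\abs{\Delta_x(t)}\leq C\rme^{-\lambda D(x)-\lambda\abs{t-x}},\qquad\abs{\Psi_x(t)}\leq C\rme^{-\lambda\abs{t-x}},
\]
where $C$ does not depend on the admissible sequence.
\end{lemma}

\begin{proof}
For $x\in Z_j$, we have
\[
\Delta_x(z)=\sum_{\nu\neq0}\frac{E_{j+\nu}(x)}{E_j(x)}\,\rme^{\nu\lambda(z-x)}\psi(z-x)\,\bv_{j+\nu}.
\]
Note that $E_{i+1}(x)/E_i(x)=\rme^{\lambda(x-b)}$, where $b$ is the common endpoint of $Z_i$ and $Z_{i+1}$. Hence $E_{j+\nu}(x)/E_j(x)$ is the product of $\rme^{-\lambda\abs{x-b}}$ over the $\abs\nu$ endpoints $b$ between $Z_j$ and $Z_{j+\nu}$. The differences of $(a_i)$ are non-decreasing, so the first and the last of these endpoints are at least $a_m$ apart, where $m:=\lfloor(\abs\nu-1)/2\rfloor$. The quotient is therefore at most $\rme^{-\lambda D(x)-a_m}$. For $m\geq1$, we have $\abs\nu+1\leq5m$, and \eqref{eq:adm} gives
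\[
\sum_{\nu\neq0}\rme^{\beta((\abs\nu+1)\lambda)-a_m}\leq4\rme^{\beta(3\lambda)}+4\sum_{m\geq1}\rme^{-m}.
\]
By Lemma~\ref{lem:psi} with $s=\nu\lambda$, the series for $\Delta_x$ converges in $\calA^2$, uniformly on $Z_j$, and obeys the first bound. Taking $s=(\nu\pm1)\lambda$ gives the second bound. The third follows from the second and the case $s=\pm\lambda$.
\end{proof}

For very long zones, any pair can be replaced, modulo $\Gamma$ and a small error, by a pair with small spectrum. The device of multiplying by a rapidly oscillating periodic function goes back to Menshov's correction theorem. Our use of it is modelled on Nazarov and Olevskii \cite{NO}.

\begin{lemma}\label{lem:correct}
Suppose that $a_{j+1}/a_j\to\infty$. Let $\bu\in\calA^2$, $\delta\in(0,1)$ and $\eta>0$. Then there is $\bw\in\calA^2$ whose Fourier transform vanishes outside an open set of measure at most $\delta$, such that $\dist_\calA(\bu-\bw,\Gamma)<\eta$ and
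\[
\tfrac12\delta^{-1/2}\norm\bu_\calA\leq\norm\bw_\calH\leq2\delta^{-1/2}\norm\bu_\calA .
\]
\end{lemma}

\begin{proof}
The translates of $\psi$ span a dense subspace of $\calA$. Indeed, a bounded functional has the form $U\mapsto\int\hat Uv$ with $\hat\psi v\in L^1$. If it annihilates all translates, then $\hat\psi v=0$ and so $v=0$. Consequently, for every $u\in\calA$,
\begin{equation}\label{eq:deep}
\dist_\calA\big((\T_xu)\bv_j,\Gamma\big)\to0\qquad\text{as }D(x)\to\infty,\text{ where }x\in Z_j,
\end{equation}
because this holds for translates of $\psi$ by Lemma~\ref{lem:atoms}.

Assume that $\bu\neq0$. Decompose $\bu$ into pieces $u\bv_i$, with $i\in\{0,1\}$ and $\hat u$ supported in an interval $[n,n+1]$. Their norms add up to $\norm\bu_\calA$. Keep finitely many non-zero pieces, such that the others have total norm less than $\frac12\min\{\eta,\norm\bu_\calA\}$.

For a retained piece, let $\delta_u:=\delta\norm u_\calA/\norm\bu_\calA$. Let $\chi$ be the $1$-periodic triangular bump with mean one and base $(0,\delta_u)$. Then $\int_0^1\chi^2=4/(3\delta_u)$ and $\chi(\xi)=1+\sum_{m\neq0}c_m\rme^{-2\pi\rmi m\xi}$ with $\sum\abs{c_m}<\infty$. For $N\in\bbN$, define $\hat w(\xi):=\hat u(\xi)\chi(N\xi)$. This function vanishes outside an open set of measure $\delta_u$, and
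\[
w-u=\sum_{m\neq0}c_m\T_{mN}u .
\]
Take $N=\lceil2a_j\rceil$, and let $j\to\infty$ through the integers with the parity of $i$. For fixed $m\neq0$, we eventually have $mN\in Z_j\cup Z_{-j}$ and $D(mN)\geq a_j$. By \eqref{eq:deep} and dominated convergence, $\dist_\calA((w-u)\bv_i,\Gamma)\to0$. Moreover, $\chi(N\cdot)^2$ converges to its mean weak-$*$ in $L^\infty$, so
\[
\norm w_\calH^2\to\frac{4}{3\delta_u}\norm u_\calA^2=\frac4{3\delta}\norm u_\calA\norm\bu_\calA .
\]
Let $\bw$ be the sum of the new pieces $w\bv_i$. They are orthogonal in $\calH^2$, so the limit of $\delta\norm\bw_\calH^2/\norm\bu_\calA^2$ lies in $[2/3,4/3]$. All claims follow once each $j$ is large enough.
\end{proof}

A spectral gap calls for short zones, and for an estimate which controls a bandlimited function by its values on every other zone. Estimates of this kind are classical in the gap problem \cite{Benedicks,Koosis}; we prove the version that we need. Fix $\ell>0$ and let
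\[
\calD:=\{u\,;\ \hat u\in C_c^\infty(-\ell,\ell)\},\qquad c_0:=\frac1{588\pi},\qquad\alpha:=\frac{4\pi\ell}{c_0}.
\]
It will be important that $\alpha$ depends on $\ell$ only.

\begin{lemma}\label{lem:major}
Let $h:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $h(0)=0$ and $\int_1^\infty h(t)t^{-2}\dd t<\infty$. Put
\[
L(x):=L_0+h(\abs x),\qquad\norm u_L:=\sup_{t\in\bbR}\abs{u(t)}\rme^{-\alpha L(t)} .
\]
If $L_0$ is large enough and the measurable set $J$ satisfies $\abs{J\cap[x-6L(x),x+6L(x)]}\geq L(x)/6$ for all $x\in\bbR$, then
\[
\norm u_L\leq C\sup_J\abs{\psi*u},\qquad u\in\calD,
\]
where $C$ is independent of $L_0$ and $J$.
\end{lemma}

\begin{proof}
Let $\mu_z$ be the Poisson measure on $\bbR$ of a non-real point $z$. For $u\in\calD$, we have
\begin{equation}\label{eq:poisson}
\log\abs{u(z)}\leq2\pi\ell\abs{\Im z}+\int\log\abs u\dd\mu_z .
\end{equation}
As $h$ is subadditive, $\abs{L(t)-L(x)}\leq h(\abs{t-x})$. For $\abs{z-x}\leq\rho$, moreover,
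\begin{equation}\label{eq:h}
\int h(\abs{t-x})\dd\mu_z(t)\leq\frac1\pi\int_\bbR\frac{h(\rho(1+\abs s))}{1+s^2}\dd s\leq\frac{4\rho}\pi\int_\rho^\infty\frac{h(t)}{t^2}\dd t .
\end{equation}
Choose $L_0$ so large that the right-hand side is at most $c_0\rho/6$ for all $\rho\geq L_0$.

We first show that $\norm u_L\leq\sup_J\abs u$. Suppose that $\abs u\leq1$ on $J$, and let $A:=\sup_\bbR(\log^+\abs u)/L$, which is finite. Fix $x$ and put $\rho:=L(x)$. On the circle $\abs{z-x}=\rho$, inequalities \eqref{eq:poisson} and \eqref{eq:h} give
\[
\log^+\abs{u(z)}\leq2\pi\ell\rho+A\rho\big(1-\mu_z(J)+c_0/6\big).
\]
On two thirds of this circle, we have $\abs{\Im z}\geq\rho/2$ and hence $\mu_z(J)\geq\frac1\pi\cdot\frac{\rho/2}{49\rho^2}\cdot\frac\rho6=c_0$. The sub-mean value inequality yields $A\leq2\pi\ell+(1-c_0/2)A$. So $A\leq\alpha$, as required.

Next, \eqref{eq:poisson}, \eqref{eq:h} with $\rho=1$ and Cauchy's estimate show that $\norm{u'}_L\leq C_1\norm u_L$ on $\calD$, with $C_1$ independent of $L_0$. The function $1/\hat\psi=\rme^{4Q}$ is entire. Write it as $\sum_nb_n(2\pi\rmi\zeta)^n$. Then $u=\sum_nb_n(\psi*u)^{(n)}$ uniformly on $\bbR$, and $\psi*u\in\calD$. Therefore $\norm u_L\leq\big(\sum_n\abs{b_n}C_1^n\big)\sup_J\abs{\psi*u}$.
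\end{proof}

\section{The main result}

We can now match each of the three conditions with a uniqueness statement and a counterexample.

\begin{theorem}[Main result]\label{thm:main}
Let $\omega_0<\omega_1$, let $\tau:=\omega_1-\omega_0$ and let $p$ be a weight.
\begin{enumerate}
\item[(a)] The bins $\omega_0,\omega_1$ give uniqueness in $\calE_p(\bbR)$ if and only if \eqref{C1} holds.
\item[(b)] If \eqref{C2} holds, they give uniqueness in $\calE_p(S)$ for every measurable $S$ with $\abs{\bbR\setminus S}>0$. If \eqref{C2} fails, then for every $\epsilon>0$ there is an open set $S$ with $\abs S<\epsilon$ such that they do not give uniqueness in $\calE_p(S)$.
\item[(c)] Let $I$ be a bounded interval of positive length. The bins give uniqueness in $\calE_p(\bbR\setminus I)$ if and only if \eqref{C3} holds.
\end{enumerate}
In all three cases, the counterexamples can be chosen with $\abs{\calG f}=\abs{\calG g}$ on the whole of $\bbR\times(\omega_0+\tau\bbZ)$.
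\end{theorem}

\begin{proof}
A modulation translates the bins and the spectrum, and shifts the argument of $p$ by a constant. We may therefore assume that $\omega_0=0$.

\medskip
\emph{Uniqueness.} Suppose that $f\not\sim g$ lie in the space in question and have the same measurements. If \eqref{C2} holds, then $X$ is finite by \eqref{eq:rk} and Lemma~\ref{lem:count}. The function $H$ from Lemma~\ref{lem:finite} has $\hat H\neq0$ almost everywhere, which is impossible in case (b).

In case (a), we can use the same $H$ because \eqref{C1} implies \eqref{C2}. By Jensen's inequality,
\[
\int_n^{n+1}\log\abs{\hat H}\leq\log\norm{\hat H}_{L^2(n,n+1)}\leq C-p(n),\qquad n\in\bbN .
\]
Lemma~\ref{lem:finite} then gives $\sum_np(n)\rme^{-2\pi\tau n}<\infty$, contrary to \eqref{C1}.

In case (c), let $k\in\bbK$ and $\theta_k:=\min\{1,k/(64(n_k+1))\}$. From $[k/16,k/8]$, remove the $\theta_k$-neighbourhoods of its two endpoints and of its at most $n_k$ points $s$ with $\rme^s\in X$. A set of measure at least $k/32$ remains, and on it $d(\rme^s)\geq\rme^s\theta_k/2$. By Lemma~\ref{lem:count},
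\[
\int_1^\infty\frac{d(x)}{x^2}\dd x=\int_0^\infty\frac{d(\rme^s)}{\rme^s}\dd s\geq\sum_{k\in\bbK}\frac{k\theta_k}{64}\geq c\sum_{k\in\bbK}\min\Big\{1,\frac{k^3}{r_k}\Big\}.
\]
The last sum diverges by \eqref{C3} and \eqref{eq:rk}. This contradicts Lemma~\ref{lem:gap}.

\medskip
\emph{Counterexample for (a).} We argue as for Krein's condition in the moment problem. If \eqref{C1} fails, there is a bounded outer function $W$ in $\Sigma$ with modulus $\rme^{-P(\Re\zeta)}$ on both boundary lines. Let $\hat U$ and $\hat V$ be the boundary functions of $W(\zeta)\rme^{-\zeta^2}$ on the lower and the upper line. Then $U,V\in\calH$, and a shift of contour gives $V(z)=\rme^{\kappa z}U(z)$. Apply Lemma~\ref{lem:convert} with $\Theta_0=1$ and $\Theta_1=\rme^{\kappa z}$.

\medskip
\emph{Counterexample for (b).} Assume that \eqref{C2} fails and that $\epsilon<1$. Take $k_0=2$, any $\lambda\geq1$ in $\kappa\bbN$, and an admissible sequence with $a_{j+1}/a_j\to\infty$. Choose $\bu_0\in\Gamma$ with $\norm{\bu_0}_\calA=1$, for instance a multiple of $\Psi_0$. Put $\delta_m:=2^{-m-2}\epsilon$. Applying Lemma~\ref{lem:correct} to $\bu_m$ and $\delta_m$, we recursively find $\bw_m$ and $\bu_{m+1}$ with
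\[
\bu_m-\bw_m-\bu_{m+1}\in\Gamma,\qquad\norm{\bu_{m+1}}_\calA\leq16^{-m-1}.
\]
In particular, $\bw_0+\dots+\bw_m+\bu_{m+1}\in\Gamma$ for all $m$. The norm bounds in that lemma give
\[
\sum_{m\geq1}\norm{\bw_m}_\calH\leq2\delta_0^{-1/2}\sum_{m\geq1}\Big(\frac{\sqrt2}{16}\Big)^m<\tfrac12\delta_0^{-1/2}\leq\norm{\bw_0}_\calH .
\]
Hence $(U,V):=\sum_m\bw_m$ converges in $\calH^2$, is non-zero and satisfies $V\Theta_0=U\Theta_1$. Its Fourier transform vanishes outside an open set of measure at most $\sum\delta_m<\epsilon$, and Lemma~\ref{lem:convert} applies.

\medskip
\emph{Counterexample for (c).} Assume that \eqref{C3} fails, so that \eqref{C2} fails as well. We choose the parameters in the following order. Take $\ell$ with $I\subset(-\ell,\ell)$, which fixes $\alpha$. Take $\lambda\in\kappa\bbN$ with $\lambda\geq12\alpha+6$. By \eqref{eq:rk}, we can then choose $k_0$ such that $\gamma_k:=40\lambda k^2/r_k\leq1$ for $k\geq k_0$. This fixes $\psi$ and $\beta$. The function
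\[
h(t):=\sum_{k\in\bbK,\,k\geq k_0}\gamma_kt^{1-1/k}
\qquad\text{satisfies}\qquad
\int_1^\infty\frac{h(t)}{t^2}\dd t=40\lambda\sum_{k\in\bbK,\,k\geq k_0}\frac{k^3}{r_k}<\infty ,
\]
so it meets the assumptions of Lemma~\ref{lem:major}. Finally, let $L_0\geq2$ be large, and define $L$ as in that lemma. No constant below depends on $L_0$. Set
\[
a_0:=0,\qquad a_{j+1}:=a_j+L(a_j).
\]

This sequence is admissible. Its differences are clearly non-decreasing. Fix $k\geq k_0$ in $\bbK$ and let $y_j:=a_j^{1/k}$, which is at least one for $j\geq1$. Since $(1+s)^{1/k}\geq1+s/(2k)$ on $[0,1]$,
\[
y_{j+1}\geq y_j(1+\gamma_k/y_j)^{1/k}\geq y_j+\gamma_k/(2k),\qquad j\geq1 .
\]
Thus $y_j\geq j\gamma_k/(2k)=20\lambda jk/r_k$, and so $\beta(5\lambda j)\leq6a_j\sum_{k\in\bbK}4^{-k}\leq a_j/2$. As $a_j\geq2j$, we obtain \eqref{eq:adm}.

We next describe the zones. The convergence of the integral implies $h(t)=o(t)$. For large $L_0$, the inequality $\abs{L(t)-L(x)}\leq h(\abs{t-x})$ therefore gives
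\begin{equation}\label{eq:L}
L(t)\leq2L(x)+\abs{t-x},\qquad t,x\in\bbR,
\end{equation}
as well as $0.9\leq L(t)/L(x)\leq1.1$ whenever $\abs{t-x}\leq3L(x)$. Each zone has length $L(a)$ or $2L(a)$ for some point $a$ in its closure. It follows that the zone containing $x$ and its two neighbours have lengths between $L(x)/2$ and $3L(x)$.

Let $J_0$ and $J_1$ be the unions of the closed middle thirds of the even and of the odd zones. Both satisfy the hypothesis of Lemma~\ref{lem:major}. For $J:=J_0\cup J_1$, we also have
\begin{equation}\label{eq:J}
D(x)\geq L(x)/6\quad\text{for }x\in J,\qquad\dist(a_1,J)\geq L(a_1)/6 .
\end{equation}

For $\bu=(u_0,u_1)\in\calD^2$, write $\langle(U,V),\bu\rangle:=\int_\bbR(Uu_0+Vu_1)$ and $\norm\bu_L:=\max_i\norm{u_i}_L$. If $x\in J_i$, then
\[
\langle\Psi_x,\bu\rangle=(\psi*u_i)(x)+\langle\Delta_x,\bu\rangle .
\]
By Lemma~\ref{lem:atoms}, \eqref{eq:L}, \eqref{eq:J} and the choice of $\lambda$,
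\[
\abs{\langle\Delta_x,\bu\rangle}\leq C\norm\bu_L\,\rme^{(2\alpha-\lambda/6)L(x)}\int_\bbR\rme^{(\alpha-\lambda)\abs t}\dd t\leq C\rme^{-L_0}\norm\bu_L .
\]
For large $L_0$, this error can be absorbed in the estimate of Lemma~\ref{lem:major}, and we obtain $\norm\bu_L\leq C\sup_{x\in J}\abs{\langle\Psi_x,\bu\rangle}$. Using Lemma~\ref{lem:atoms} and \eqref{eq:L} once more,
\[
\abs{\langle\Psi_{a_1},\bu\rangle}\leq C\rme^{2\alpha L(a_1)}\norm\bu_L\leq C\rme^{2\alpha L(a_1)}\sup_{x\in J}\abs{\langle\Psi_x,\bu\rangle}.
\]
The functions $x\mapsto\langle\Psi_x,\bu\rangle$ belong to $C_0(J)$. By the theorems of Hahn--Banach and Riesz, there is a complex measure $\mu$ on $J$, of total variation at most $C\rme^{2\alpha L(a_1)}$, such that
\[
(U,V):=\Psi_{a_1}-\int_J\Psi_x\dd\mu(x)
\]
annihilates $\calD^2$. The integrand is bounded and continuous with values in $\Gamma$. So $(U,V)\in\Gamma$, and $\hat U,\hat V$ vanish on $(-\ell,\ell)$.

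It remains to check that this pair is not zero. As $a_1\in Z_0$ and $\Theta_0\geq E_0=1$ on $\bbR$, Lemma~\ref{lem:atoms} and \eqref{eq:J} give
\[
\abs{U(a_1)}\geq\psi(0)-C\rme^{(2\alpha-\lambda/6)L(a_1)}\geq\psi(0)-C\rme^{-L_0}.
\]
This is positive for large $L_0$, and Lemma~\ref{lem:convert} completes the proof.
\end{proof}

\begin{remark}
For $p(r)=\rme^{br}$, condition \eqref{C1} holds exactly when $b\geq2\pi\tau$, whereas \eqref{C2} holds for every $b>0$. For $p(r)=\exp(r^\gamma)$, condition \eqref{C3} holds exactly when $\gamma\geq1/3$. Part (b) does not classify individual sets $S$. In particular, we make no claim about closed spectra of finite measure.
\end{remark}

For these model weights, the time variable can be discretised as in \cite{W}. It suffices to sample slightly faster than twice the Nyquist rate of a slowly growing bandwidth. We do not claim that this rate is optimal.

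\begin{corollary}
Let $b,\gamma>0$, $p(r)=\exp(br^\gamma)$ and $B(t):=(b^{-1}\log t)^{1/\gamma}$. If $\Lambda\subset\bbR$ satisfies
\[
\liminf_{t\to\infty}\frac{\#(\Lambda\cap[-t,t])}{2t\,B(t)}>4,
\]
then Theorem~\ref{thm:main} remains true for this weight with measurements on $\Lambda\times\{\omega_0,\omega_1\}$.
\end{corollary}

\begin{proof}
Let $f,g\in\calE_p(\bbR)$ satisfy $\abs{\calG f}=\abs{\calG g}$ on $\Lambda\times\{\omega\}$. The entire function
\[
W(z):=F(z-\rmi\omega)\overline{F(\bar z-\rmi\omega)}-G(z-\rmi\omega)\overline{G(\bar z-\rmi\omega)}
\]
vanishes on $\Lambda$, and it suffices to show that $W=0$. Both $\abs{F(x+\rmi y)}$ and $\abs{G(x+\rmi y)}$ are at most $C\sum_{n\geq0}\rme^{2\pi\abs y(n+1)-p(n)}$. Fix $\epsilon>0$. If $n\geq(1+\epsilon)B(t)$, then $t\leq p(n)^\theta$ with $\theta=(1+\epsilon)^{-\gamma}<1$. For large $t$ and $\abs y\leq t+\abs\omega$, these terms therefore add up to $O(1)$. Hence $\log\abs{W(z)}\leq4\pi(1+\epsilon)B(t)\abs{\Im z}+O(t)$ on $\abs z=t$. If $W\neq0$, Jensen's formula gives
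\[
\int_1^t\frac{\#(\Lambda\cap[-s,s])}s\dd s\leq8(1+\epsilon)tB(t)+O(t).
\]
Since $\int_1^tB=(1+o(1))\,tB(t)$, this contradicts the assumption for small $\epsilon$.
\end{proof}

Finally, exchanging time and frequency turns part (b) into a statement about masked Fourier magnitudes. It shows that, in lattice uniqueness theorems such as that of \cite{GL}, compact support cannot be replaced by a bound on the measure of the set where the signal is non-zero.

\begin{corollary}
For all $a,\epsilon>0$, there are $u,v\in L^2(\bbR)$ which vanish outside an open set of measure less than $\epsilon$ and satisfy $u\not\sim v$, while
\[
\abs{\calF(u\cdot\T_{an}\phi)}=\abs{\calF(v\cdot\T_{an}\phi)}\quad\text{on }\bbR,\qquad n\in\bbZ .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) with $p=1$, $\omega_0=0$ and $\omega_1=a$. Take $u:=\hat f$ and $v:=\hat g$, and use $\abs{\calG f(x,\omega)}=\abs{\calF(\hat f\cdot\T_\omega\phi)(-x)}$.
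\end{proof}

\begin{thebibliography}{99}

\bibitem{ABSW} R.~Alaifari, F.~Bartolucci, S.~Steinerberger and M.~Wellershoff, On the connection between uniqueness from samples and stability in Gabor phase retrieval, arXiv:2205.07013.

\bibitem{AW} R.~Alaifari and M.~Wellershoff, Phase retrieval from sampled Gabor transform magnitudes: counterexamples, \emph{J. Fourier Anal. Appl.} 28 (2022), article 9.

\bibitem{Benedicks} M.~Benedicks, The support of functions and distributions with a spectral gap, \emph{Math. Scand.} 55 (1984), 285--309.

\bibitem{Garnett} J.~B.~Garnett, \emph{Bounded Analytic Functions}, Academic Press, 1981.

\bibitem{GL} P.~Grohs and L.~Liehr, Injectivity of Gabor phase retrieval from lattice measurements, \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 173--193.

\bibitem{Koosis} P.~Koosis, \emph{The Logarithmic Integral I}, Cambridge University Press, 1988.

\bibitem{L} L.~Liehr, Arithmetic progressions and holomorphic phase retrieval, arXiv:2308.05722.

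\bibitem{MW} S.~Mallat and I.~Waldspurger, Phase retrieval for the Cauchy wavelet transform, \emph{J. Fourier Anal. Appl.} 21 (2015), 1251--1309.

\bibitem{NO} F.~Nazarov and A.~Olevskii, A function with support of finite measure and ``small'' spectrum, arXiv:1701.09114.

\bibitem{T} E.~C.~Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford University Press, 1939.

\bibitem{W} M.~Wellershoff, Sampling at twice the Nyquist rate in two frequency bins guarantees uniqueness in Gabor phase retrieval, \emph{J. Fourier Anal. Appl.} 29 (2023), article 7.

\bibitem{Wentire} M.~Wellershoff, Phase retrieval of entire functions and its implications for Gabor phase retrieval, arXiv:2202.03733.

\bibitem{Wdense} M.~Wellershoff, On a dense set of functions determined by sampled Gabor magnitude, arXiv:2507.14556.

\end{thebibliography}

\end{document}
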